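# Unavoidable induced subgraphs of large facet-inducing graphs and the stable set polytope of $(H,K_r)$-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph $G$ is facet-inducing if its stable set polytope STAB($G$) has a facet-defining inequality with no zero coefficient. We prove that every sufficiently large facet-inducing graph contains a large clique, a long path, a large subdivided star or a large half graph as an induced subgraph. None of the four outcomes can be omitted. We then determine all pairs of forbidden induced subgraphs which leave finitely many facet-inducing graphs. We also determine for which $H$ and $r\ge3$ the stable set polytopes of $(H,K_r)$-free graphs have polynomially many facets; in all other cases there are examples with exponentially many. One of the examples shows that Mosca's finite list of facet-inducing ($P_6$,triangle)-free graphs is incomplete.

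## 1 Introduction

The *stable set polytope* STAB($G$) of a graph $G=(V,E)$ is the polytope in $\mathbb R^V$ whose vertices are the incidence vectors of the stable sets of $G$. The graph is *facet-inducing* if some facet-defining inequality of STAB($G$) involves all the variables. Every facet of STAB($G$) is supported by a facet-inducing induced subgraph. So describing the polytopes of a hereditary class begins with finding the facet-inducing graphs of the class. For perfect graphs these are the cliques [2]. Odd holes [12] and antiwebs [15] are the classical further examples, and some extensions of $P_4$-free graphs are treated in [10].

Mosca [11] studies ($P_6$,triangle)-free graphs and arrives at a *finite* list of facet-inducing graphs. Such a list is the simplest description one can hope for, since then every facet has bounded support. This suggests a question: what must a large facet-inducing graph contain, and so which classes have a finite list?

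Some related results are known. Lipták and Lovász [9] give a finite basis, in terms of subdivisions, for the facets of a fixed defect. Chudnovsky, Kim, Oum and Seymour [4] find the unavoidable induced subgraphs of large prime graphs. For colouring, Chudnovsky, Goedgebeur, Schaudt and Zhong [3] show that there are finitely many 4-vertex-critical $H$-free graphs exactly when $H$ is an induced subgraph of $P_6$, $2P_3$ or some $P_4+sP_1$. Rzążewski [13] recently proved that there are finitely many $k$-vertex-critical $(P_4+sP_1)$-free graphs for all $k$ and $s$.

In this paper we prove that, for every $n$, only finitely many facet-inducing graphs contain none of the following as an induced subgraph: the clique $K_n$, the path $P_n$, the star $K_{1,n}$ with each edge subdivided once, and the half graph of height $n$ (Theorem 4). The same statement for prime graphs is false, because of complete bipartite graphs minus a perfect matching. Our proof combines a branching procedure on maximum weight stable sets with a dimension count.

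We then apply this theorem to $(H,K_r)$-free graphs with $r\ge3$ (Theorem 5). The list is finite exactly when $H$ is an induced subgraph of some $P_4+sP_1$, or $r=3$ and $H$ is an induced subgraph of $P_5$. If $r=3$ and $H$ is any other induced subgraph of some fork$\,+\,sP_1$, the list consists of the odd holes and finitely many more graphs. In every remaining case the number of facets can be exponential.

The class of ($P_6$,triangle)-free graphs falls in the last case, contrary to [11]. The reason lies in the *ferries* introduced in that paper, as explained in Section 7. The same graphs show that subdivided stars are needed in Theorem 4.

## 2 Basic notation and preliminary

Graphs are finite and simple. We say that $G$ *contains* $H$ if it has an induced subgraph isomorphic to $H$, and that $G$ is *$H$-free* otherwise. Disjoint union is written $+$, and $sH$ is the union of $s$ disjoint copies of $H$.

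For $U\subseteq V$, let $N(U)$ be the set of vertices outside $U$ with a neighbour in $U$. Write $N(v)=N(\{v\})$ and $N[v]=N(v)\cup\{v\}$. The set $U$ is *connected* if it is nonempty and $G[U]$ is connected. The *components* of $U$ are the vertex sets of the components of $G[U]$, and $\omega(U)$ is the clique number of $G[U]$. A vertex $x$ *distinguishes* $U$ if $U$ meets both $N(x)$ and $V\setminus N(x)$.

Besides the clique $K_n$, the path $P_n$ and the cycle $C_n$ on $n$ vertices, we use the following graphs.

- The *subdivided star* $S_n$ has vertices $c,u_1,\dots,u_n,v_1,\dots,v_n$ and edges $cu_i$ and $u_iv_i$.
- The *half graph* $B_n$ has vertices $a_1,\dots,a_n,b_1,\dots,b_n$ and edges $a_ib_j$ for $i\le j$.
- The *claw* is $K_{1,3}$, and the *fork* is a claw with one edge subdivided once.
- An *odd hole* is a $C_n$ with $n\ge5$ odd.

### 2.1 Facets and tight sets

Let $w$ be a positive weighting of $V$. Write $w(U)=\sum_{v\in U}w(v)$, and let $\alpha_w(U)$ be the largest weight of a stable subset of $U$. A stable set of weight $\alpha_w(V)$ is *tight*. Tight sets are maximal stable sets. A family of subsets of $V$ *spans* if its incidence vectors span $\mathbb R^V$.

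The following facts are standard; see [11, Section 2.1]. A graph is facet-inducing if and only if its tight sets span for some positive weighting. Apart from the nonnegativity constraints, a facet-defining inequality of STAB($G$) has nonnegative coefficients. If its support is $W$, it is also facet-defining for STAB($G[W]$), so $G[W]$ is facet-inducing.

The only bipartite facet-inducing graphs are $K_1$ and $K_2$ [2]. The maximum stable sets of an odd hole span, and the resulting facet is the only one of full support. No facet-inducing graph has two vertices with the same neighbourhood, since they would lie in the same tight sets.

**Observation 1.** *If $T$ is tight and $T\cap N(U)=\emptyset$, then $w(T\cap U)=\alpha_w(U)$.*

**Proof.** Replacing $T\cap U$ by any stable subset of $U$ gives a stable set. ∎

The next observation is a special case of lifting [12].

**Observation 2.** *Let $W\subseteq V$. Suppose that the maximum stable sets of $G[W]$ span $\mathbb R^W$, and that each $v\notin W$ has no neighbour in at least one of them. Then $\sum_{v\in W}t_v\le\alpha(G[W])$ is facet-defining for STAB($G$).*

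**Proof.** For each $v\notin W$, add $v$ to a maximum stable set of $G[W]$ in which it has no neighbour. These sets and the maximum stable sets of $G[W]$ satisfy the inequality with equality, and together they span. ∎

As STAB($G$) is full-dimensional, different sets $W$ give different facets.

### 2.2 Two known structure results

**Theorem 1** ([5, Proposition 9.4.1]). *For every $r$, every sufficiently large connected graph contains $K_r$, $P_r$ or $K_{1,r}$.*

**Theorem 2** ([14]). *A connected $(P_5,K_3)$-free graph is bipartite or arises from $C_5$ by substituting nonempty stable sets for its vertices.*

## 3 Some observations on graphs of bounded depth

The following notion is modelled on the nested components in Gyárfás's path argument [6].

**Definition 1.** A *nest* of length $p$ is a sequence $(A_1,z_1),\dots,(A_p,z_p)$ in which each $A_i$ is connected, $z_i\in A_i$, and $A_{i+1}\subseteq A_i\setminus N[z_i]$ for $i<p$. The *depth* $\delta(U)$ of $U\subseteq V$ is the greatest length of a nest with $A_1\subseteq U$, with $\delta(\emptyset)=0$. The depth of $G$ is $\delta(V)$.

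Depth is monotone under inclusion, and a subsequence of a nest is a nest. By placing $(U,z)$ in front of a nest, we see that
$$\delta(U\setminus N[z])<\delta(U)\quad\text{whenever $U$ is connected and } z\in U. \tag{1}$$

**Lemma 1.** *Let $G$ have clique number at most $k$ and depth at most $d$. Then:*

*(i) $G$ is $k^d$-colourable;*

*(ii) for every $C\subseteq V$, each vertex distinguishes at most $d$ components of $C$.*

**Proof.** For (i) use induction on $d$, the case $d=0$ being trivial. Let $U$ be a component of $V$ and let $Q$ be a maximal clique in $U$. The at most $k$ sets $U\setminus N(q)$, for $q\in Q$, cover $U$. Each consists of the isolated vertex $q$ and the set $U\setminus N[q]$. By (1) and induction it is $k^{d-1}$-colourable.

For (ii), let $x$ distinguish $p$ components of $C$. If $x\in C$, then $p\le1\le d$. Otherwise the $i$-th of these components has an edge $u_iv_i$ with $x$ adjacent to $u_i$ and not to $v_i$. The sets $A_i=\{x\}\cup\{u_j,v_j:j\ge i\}$ and the vertices $z_i=v_i$ form a nest of length $p$. ∎

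Hajebi, Li and Spirkl [7] studied when the clique number bounds the size of a set meeting all maximum stable sets. We need a weighted bound of this type for graphs of bounded depth. The averaging step in its proof is a familiar one; compare [1].

**Lemma 2.** *Let $G$ be a nonempty graph with clique number at most $k$, where $k\ge2$, and depth at most $d$. For every positive weighting, some set of at most*
$$h=k^{d(d+1)^2}$$
*vertices meets every tight set.*

**Proof.** Put $\chi=k^d$ and $M=(2\chi)^d$. We choose tight sets $T_1,T_2,\dots$ and vertices $y_I$, indexed by nonempty sets $I$ of at most $d+1$ positive integers.

At step $i$, stop if the vertices chosen so far meet every tight set. Otherwise let $T_i$ be a tight set avoiding all of them, and choose $y_{\{i\}}\in T_i$. For every nonempty $I\subseteq\{1,\dots,i-1\}$ with $|I|\le d$, let $y_{I\cup\{i\}}$ be a neighbour of $y_I$ in $T_i$. Such a neighbour exists because $T_i$ is maximal and $y_I\notin T_i$. Thus
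$$y_I\in T_{\max I},\qquad y_I\notin T_i\ \text{ for } i>\max I. \tag{2}$$

If at most $M$ tight sets are chosen, then at most $M^{d+1}\le h$ vertices are chosen, and we are done. So suppose that $T_1,\dots,T_{M+1}$ are chosen. We build a nest of length $d+1$, together with sets $I_j,J_j\subseteq\{1,\dots,M+1\}$, such that for $j=1,\dots,d+1$:

(a) $|I_j|=j$ and $y_{I_j}\in A_j$;

(b) $|J_j|\ge(2\chi)^{d+1-j}$ and $\min J_j>\max I_j$;

(c) $T_i\cap N(A_j)=\emptyset$ for all $i\in J_j$.

Take $I_1=\{1\}$ and $J_1=\{2,\dots,M+1\}$, and let $A_1$ be the component of $V$ containing $y_{\{1\}}$.

Suppose that $A_j,I_j,J_j$ are given and $j\le d$. By (c) and Observation 1,
$$\sum_{i\in J_j}w(T_i\cap A_j)=|J_j|\,\alpha_w(A_j).$$
By Lemma 1(i), $w(A_j)\le\chi\,\alpha_w(A_j)$. Hence some $z_j\in A_j$ belongs to $T_i$ for at least $|J_j|/\chi\ge2(2\chi)^{d-j}$ indices $i\in J_j$. Let $i_0$ be the least of these indices and let $J_{j+1}$ consist of the others. Put $I_{j+1}=I_j\cup\{i_0\}$. Then (b) holds for $j+1$.

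Consider $y=y_{I_{j+1}}$. It lies in $T_{i_0}$ and is adjacent to $y_{I_j}\in A_j$, so $y\in A_j$ by (c). It differs from $z_j$ by (2), since $z_j$ lies in a set $T_i$ with $i>i_0$. It is not adjacent to $z_j$, since both lie in $T_{i_0}$. So we may let $A_{j+1}$ be the component of $A_j\setminus N[z_j]$ containing $y$, which gives (a). Finally, $N(A_{j+1})\subseteq N(A_j)\cup N(z_j)$, which gives (c).

Choosing any $z_{d+1}\in A_{d+1}$ completes a nest of length $d+1$, a contradiction. ∎

## 4 Structure of graphs of large depth

The first lemma of this section is a standard consequence of Theorem 1.

**Lemma 3.** *For all $n,m\ge1$ there is a positive integer $g(n,m)$ with the following property. If $G$ is connected and $(K_n,P_n,S_n)$-free, and $Z\subseteq V$ has at least $g(n,m)$ vertices, then some vertex has at least $m$ neighbours in $Z$.*

**Proof.** Let $G'$ be a minimal connected induced subgraph containing $Z$. If $Z$ is large enough, Theorem 1 gives an induced star in $G'$ with centre $c$ and $n+m$ leaves. If $m$ leaves lie in $Z$, we are done. Otherwise there are leaves $u_1,\dots,u_n$ outside $Z$.

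By minimality, $G'-u_i$ is disconnected. So $u_i$ has a neighbour $v_i$ in a component of $G'-u_i$ not containing $c$. In particular $v_i\notin N[c]$. For $j\ne i$, the path $cu_jv_j$ avoids $u_i$, so it lies in a different component of $G'-u_i$ from $v_i$. Thus these vertices induce $S_n$, a contradiction. ∎

**Lemma 4.** *For every $n$, the $(K_n,P_n,S_n,B_n)$-free graphs have bounded depth.*

**Proof.** Let $G$ be such a graph. Put $\ell(0)=0$ and $\ell(p)=g(n,\ell(p-1)+1)$.

**Claim.** *For $p\ge1$ and every nest $(A_i,z_i)$ of length $\ell(p)$, there are distinct vertices $a_1,\dots,a_p,b_1,\dots,b_p\in A_1$ such that each $b_j$ is one of the $z_i$, and $a_i$ is adjacent to $b_j$ exactly when $i\le j$.*

*Proof of the claim.* The vertices $z_i$ are distinct. By Lemma 3 applied to $G[A_1]$, some $a_1\in A_1$ is adjacent to $\ell(p-1)+1$ of them. Let $b_1$ be the first of these. If $p=1$, we are done. Otherwise the remaining ones, with their sets, form a nest of length $\ell(p-1)$ inside $A_1\setminus N[b_1]$. Induction applied to this nest gives $a_2,\dots,a_p,b_2,\dots,b_p$. None of them lies in $N[b_1]$, which contains $a_1$ and $b_1$, and $a_1$ is adjacent to every $b_j$. This proves the claim.

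Let $p$ be the Ramsey number $R(n,n)$, and suppose that $G$ has a nest of length $\ell(p)$. The vertices $b_j$ given by the claim form a stable set, since the $z_i$ do. As $G$ is $K_n$-free, some $n$ of the $a_i$ also form a stable set. With the corresponding $b_i$ they induce $B_n$, a contradiction. ∎

## 5 Structure of large facet-inducing graphs

In Lemmas 5 and 6, $G$ is a facet-inducing graph and $w$ is a positive weighting whose tight sets span.

**Definition 2.** A *cover* is a family $\mathcal C$ of subsets of $V$ such that every tight set lies in some member. A *piece* of $\mathcal C$ is a component of a member. A set $U\subseteq V$ is *closed* for $\mathcal C$ if every piece is contained in $U$ or disjoint from $U$. A cover $\mathcal C'$ *refines* $\mathcal C$ if each of its members lies in a member of $\mathcal C$.

Intersections and complements of closed sets are closed. Since pieces are connected, every component of a closed set is closed. If $\mathcal C'$ refines $\mathcal C$, each piece of $\mathcal C'$ lies in a piece of $\mathcal C$, so closed sets remain closed.

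**Lemma 5.** *A cover $\mathcal C$ has at most $|\mathcal C|$ pairwise disjoint nonempty closed sets.*

**Proof.** Let $U_1,\dots,U_m$ be such sets, with $m>|\mathcal C|$. There are reals $\lambda_1,\dots,\lambda_m$, not all zero, such that
$$\sum_{i=1}^m\lambda_i\,\alpha_w(C\cap U_i)=0\qquad\text{for every } C\in\mathcal C .$$
Define $u(v)=\lambda_iw(v)$ for $v\in U_i$, and $u(v)=0$ for all other vertices. Then $u\ne0$.

Let $T$ be tight, and choose $C\in\mathcal C$ containing it. The set $C\cap U_i$ is a union of components of $C$, so $T$ misses $N(C\cap U_i)$. By Observation 1, $w(T\cap U_i)=\alpha_w(C\cap U_i)$. Hence $u(T)=0$. Thus $u$ is orthogonal to the incidence vectors of all tight sets, a contradiction. ∎

Taking $\mathcal C=\{V\}$ recovers the fact that $G$ is connected. The next lemma produces further closed sets at a bounded cost.

**Lemma 6.** *Let $G$ have clique number at most $k$, where $k\ge2$, and depth at most $d$. Let $h$ be as in Lemma 2. For every cover $\mathcal C$ and every vertex $x$, there is a cover refining $\mathcal C$, with at most $h^{d^2}|\mathcal C|$ members, for which $N(x)$ is closed.*

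**Proof.** We need a refinement in which $x$ distinguishes no piece. One *round* applies the following operation to every member $C$ of the current cover.

Let $Q_1,\dots,Q_p$ be the components of $C$ distinguished by $x$. By Lemma 1(ii), $p\le d$. If $p=0$, keep $C$. Otherwise use Lemma 2 to choose $Y_j\subseteq Q_j$, with $|Y_j|\le h$, meeting every maximum weight stable set of $G[Q_j]$. Replace $C$ by the at most $h^d$ sets
$$C\setminus\bigl(N(y_1)\cup\dots\cup N(y_p)\bigr),\qquad (y_1,\dots,y_p)\in Y_1\times\dots\times Y_p .$$
By Observation 1, a tight set $T\subseteq C$ contains some $y_j\in Y_j$ for each $j$. It therefore lies in one of the new sets. So a round produces a cover refining the previous one.

A component of a new set is an undistinguished component of $C$, a singleton $\{y_j\}$, or a component of $Q_j\setminus N[y_j]$. Singletons are never distinguished. So by (1), each round lowers the greatest depth of a distinguished piece, if any remain. Every piece has depth between $1$ and $d$, so none remains after $d$ rounds. ∎

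**Theorem 3.** *A facet-inducing graph with clique number at most $k$ and depth at most $d$ has at most $k^{(k+d)^7}$ vertices.*

**Proof.** The graph is connected, so we may assume $k\ge2$. Put $c=h^{d^2}=k^{d^3(d+1)^2}$. We construct covers $\mathcal C_i$ with $|\mathcal C_i|\le c^i$, and connected sets $U_i$ closed for $\mathcal C_i$. Start with $\mathcal C_0=\{V\}$ and $U_0=V$.

Suppose that $|U_i|\ge2$. Choose $x\in U_i$, and obtain $\mathcal C_{i+1}$ from $\mathcal C_i$ and $x$ by Lemma 6. The components of $U_i\cap N(x)$ and of $U_i\setminus N(x)$ partition $U_i$ into sets closed for $\mathcal C_{i+1}$. By Lemma 5 there are at most $c^{i+1}$ of them. Let $U_{i+1}$ be a largest one, so that
$$|U_i|\le c^{i+1}|U_{i+1}|.$$

If $U_{i+1}\subseteq N(x)$ or $U_{i+1}=\{x\}$, then $\omega(U_{i+1})<\omega(U_i)$. Otherwise $U_{i+1}\subseteq U_i\setminus N[x]$, and $\delta(U_{i+1})<\delta(U_i)$ by (1). Neither parameter increases, so $\omega+\delta$ decreases at every step. Hence $|U_t|=1$ for some $t<k+d$, and
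$$|V|\le c^{1+2+\dots+t}\le c^{(k+d)^2}\le k^{(k+d)^7}.\qquad∎$$

Lemma 4 and Theorem 3 together give the main result.

**Theorem 4.** *For every $n$ there is $f(n)$ such that every facet-inducing graph with more than $f(n)$ vertices contains $K_n$, $P_n$, $S_n$ or $B_n$ as an induced subgraph.* ∎

## 6 The stable set polytope of $(H,K_r)$-free graphs

### 6.1 Three families with many facets

For $m\ge0$, let $F_m$ consist of three stable sets $X=\{x_0,\dots,x_m\}$, $Y=\{y_0,\dots,y_m\}$ and $Z=\{z_1,\dots,z_m\}$. The vertices $x_i$ and $y_j$ are adjacent unless $i=j\ge1$, and $N(z_i)=\{x_i,y_i\}$. This is a ferry in the sense of [11], with all its optional vertices present.

**Lemma 7.** *$F_m$ is $(K_3,P_2+P_3,B_7)$-free and facet-inducing, and STAB($F_m$) has at least $2^m$ facets.*

**Proof.** There is no triangle, since $X\cup Y$ induces a bipartite graph and each $N(z_i)$ is stable.

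Delete the ends of an edge and all their neighbours. For an edge $x_iy_j$, the only edge that can remain is $x_jy_i$. For an edge $x_iz_i$, what remains lies in $X\cup Z$ and has maximum degree at most one. The edge $y_iz_i$ is symmetric. So $F_m$ is $(P_2+P_3)$-free.

In a copy of $B_7$, the vertices $a_3,a_4,a_5,b_3,b_4,b_5$ have degree at least three, so they lie in $X\cup Y$. They induce a connected graph, so $a_5$ lies on the opposite side from $b_3$ and $b_4$. This is impossible, as each vertex of $X\cup Y$ has at most one non-neighbour on the opposite side.

A stable set containing both $x_i$ and $y_i$ lies in $\{x_i,y_i\}\cup(Z\setminus\{z_i\})$. Any other stable set has at most one vertex in $\{x_0,y_0\}$ and at most one in each $\{x_i,y_i,z_i\}$. So $\alpha(F_m)=m+1$, and the following are maximum stable sets, where $Z_i=Z\setminus\{z_i\}$ and $1\le i\le m$:
$$Z\cup\{x_0\},\quad Z\cup\{y_0\},\quad Z_i\cup\{x_0,x_i\},\quad Z_i\cup\{y_0,y_i\},\quad Z_i\cup\{x_i,y_i\}.$$
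Let $u\in\mathbb R^V$ sum to zero on each of them. The first four give $u(x_0)=u(y_0)=-u(Z)$ and $u(x_i)=u(y_i)=u(z_i)$. The last then gives $u(z_i)=-u(Z)$. Summing over $i$ yields $(m+1)u(Z)=0$, so $u=0$. Thus these sets span.

For $I\subseteq\{1,\dots,m\}$, the set $W=\{x_0,y_0\}\cup\{x_i,y_i,z_i:i\in I\}$ induces $F_{|I|}$. Each vertex outside $W$ has no neighbour in one of the maximum stable sets $W\cap X$ and $W\cap Y$. Observation 2 gives $2^m$ facets. ∎

For $q\in\{3,4\}$ and $m\ge1$, let $\Gamma_{q,m}$ have vertex set $\mathbb Z_n$, where $n=qm-1$. Two vertices are adjacent when their cyclic distance is at least $m$. These graphs are antiwebs, and that they are facet-inducing is due to Trotter [15]. Similar circulants serve as vertex-critical graphs in [3, 8].

**Lemma 8.** *$\Gamma_{3,m}$ is $(K_3,2P_2+P_1)$-free, and $\Gamma_{4,m}$ is $(K_4,2P_2)$-free. Both are facet-inducing, and their stable set polytopes have at least $2^{m-1}$ facets.*

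**Proof.** A clique of size $q$ would cut the cycle into $q$ arcs of length at least $m$, but $n<qm$.

The non-neighbours of $0$ form two stable sets, $\{1,\dots,m-1\}$ and $\{-1,\dots,-(m-1)\}$. Here $i$ is adjacent to $-j$ exactly when $i+j\ge m$. The neighbourhoods on each side are nested, so this subgraph is $2P_2$-free. By symmetry, $\Gamma_{q,m}$ is $(2P_2+P_1)$-free.

If the graph contains $2P_2$, we may take its edges to be $\{0,b\}$ and $\{i,-j\}$, with $m\le b\le n-m$ and $1\le i,j<m$. Since $b$ is not adjacent to $i$, we have $b\le2m-2$. Since $b$ is not adjacent to $-j$, we have $n-b\le2m-2$. So $n\le4m-4$, which excludes $q=4$.

The edges $\{i,i-m\}$, for $1\le i<m$, form a perfect matching of the non-neighbours of $0$. Hence $\alpha=m$, and the cyclic intervals of $m$ vertices are maximum stable sets. A vector $u$ summing to zero on all these intervals satisfies $u(v)=u(v+m)$ for all $v$. Since $\gcd(m,n)=1$, it is constant and hence zero. So the intervals span.

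Write each vertex in $\{0,\dots,n-1\}$ as $am+i$, with $0\le a<q$ and $0\le i<m$. Only the pair $(a,i)=(q-1,m-1)$ is missing. Vertices with the same $a$ are nonadjacent. For $a<b$, the vertices $am+i$ and $bm+j$ are adjacent exactly in the following cases:

- $b-a=1$ and $i\le j$;
- $1<b-a<q-1$;
- $b-a=q-1$ and $i>j$.

These conditions involve $i$ and $j$ only through their order. So if $m-1\in I\subseteq\{0,\dots,m-1\}$, the set $W$ of vertices $am+i$ with $i\in I$ induces $\Gamma_{q,|I|}$. Every vertex lies in a set of $m$ consecutive integers of $\{0,\dots,n-1\}$. Such a set is stable and meets $W$ in $|I|$ vertices. Observation 2 gives $2^{m-1}$ facets. ∎

**Remark 1.** None of the outcomes of Theorem 4 can be omitted. Cliques are $(P_3,S_3,B_3)$-free, and odd holes are $(K_3,S_3,B_3)$-free. The graphs $F_m$ are $(K_3,P_6,B_7)$-free, since $P_6$ contains $P_2+P_3$. The graphs $\Gamma_{3,m}$ are $(K_3,P_7,S_3)$-free, since $P_7$ and $S_3$ contain $2P_2+P_1$.

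For $L\ge3$ and $m\ge2$, define the *necklace* $D_{L,m}$ as follows. Double every second edge of $C_{2m}$. Then replace each edge by a path with $L$ edges, except that one undoubled edge becomes a path with $L+1$ edges. The necklace is triangle-free and has maximum degree three, so its line graph is (claw,$K_4$)-free.

**Lemma 9.** *The stable set polytopes of $D_{L,m}$ and of its line graph each have at least $2^m$ facets.*

**Proof.** Choosing one path from each parallel pair gives $2^m$ odd holes in $D_{L,m}$. Their edge sets are odd holes of the line graph. In either graph, a vertex outside such a hole has at most two neighbours on it, and if it has two, they are consecutive. Deleting these neighbours does not lower the stability number of the hole. So Observation 2 applies. ∎

### 6.2 The classification

**Lemma 10.** *A connected (fork$\,+\,sP_1$, $K_3$)-free graph containing $P_{6s+11}$ is a path or a cycle.*

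**Proof.** Let $P=p_1\dots p_L$ be a longest induced path, so $L\ge6s+11$. Suppose that some $x\notin P$ is adjacent to an interior vertex $p_i$. By symmetry we may assume $i\le(L+1)/2$. The vertex $x$ has no two consecutive neighbours on $P$. Hence a fork is induced by:

- $x,p_{i-1},p_i,p_{i+1},p_{i+2}$, if $x$ is not adjacent to $p_{i+2}$;
- $x,p_{i+1},p_{i+2},p_{i+3},p_{i+4}$, if $x$ is adjacent to $p_{i+2}$ but not to $p_{i+4}$;
- $x,p_i,p_{i+2},p_{i+4},p_{i+5}$, if $x$ is adjacent to both.

Since $i+5+3s\le L$, we can choose a non-neighbour of $x$ in $\{p_{i+4+3a},p_{i+5+3a}\}$ for each $a=1,\dots,s$. This gives fork$\,+\,sP_1$, a contradiction.

Thus interior vertices of a longest induced path have no neighbours outside it. If $G\ne P$, some $x\notin P$ is adjacent to an end of $P$, and by maximality to both ends. Then $P$ and $x$ induce a cycle. Each vertex of this cycle is interior to a longest induced path lying in the cycle. As $G$ is connected, it equals the cycle. ∎

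**Theorem 5.** *Let $H$ be a graph, let $r\ge3$, and let $\mathcal X$ be the class of $(H,K_r)$-free graphs.*

*(i) If $H$ is contained in some $P_4+sP_1$, or if $r=3$ and $H$ is contained in $P_5$, then $\mathcal X$ has finitely many facet-inducing graphs.*

*(ii) If $r=3$, $H$ is contained in some fork$\,+\,sP_1$, and $H$ contains a claw, then the facet-inducing graphs of $\mathcal X$ are the odd holes and finitely many others.*

*(iii) In all other cases there is $\varepsilon>0$ such that $\mathcal X$ has arbitrarily large graphs $G$ for which STAB($G$) has at least $2^{\varepsilon|V|}$ facets.*

*In cases (i) and (ii), the number of facets of STAB($G$), for $G\in\mathcal X$, is bounded by a polynomial in $|V|$.*

**Proof.** The graph fork$\,+\,sP_1$ is induced in $S_{s+3}$ by $c,u_1,u_2,u_3,v_3,\dots,v_{s+3}$. It is induced in $B_{s+3}$ by $b_1,b_2,b_3,a_1,a_3,\dots,a_{s+3}$. The graph $P_4+sP_1$ is contained in fork$\,+\,sP_1$ and in $P_{2s+4}$.

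*Proof of (i).* If $H$ is contained in $P_4+sP_1$, apply Theorem 4 with $n=\max\{r,2s+4\}$. If $r=3$ and $H$ is contained in $P_5$, then Theorem 2 and the facts in Section 2.1 leave only $K_1$, $K_2$ and $C_5$.

*Proof of (ii).* Odd holes are claw-free and triangle-free, so they belong to $\mathcal X$. By Lemma 10, a facet-inducing graph of $\mathcal X$ containing $P_{6s+11}$ is a path or a cycle. It is not bipartite, so it is an odd hole. By Theorem 4, there are finitely many other facet-inducing graphs in $\mathcal X$.

*The number of facets.* In both cases, the facets whose support has bounded size are polynomially many. In case (ii), each remaining facet is supported by an odd hole containing $P_{6s+11}$. Such a hole is a component of $G$ by Lemma 10, and it supports just one facet.

*Proof of (iii).* Fix $L=|V(H)|+3$. The graphs in Lemmas 7, 8 and 9 then have $O(m)$ vertices. So it suffices to show that one of these families lies in $\mathcal X$. Suppose that none does.

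Then $H$ is contained in some $D_{L,m}$. The cycles of this graph have length at least $2L$, and its vertices of degree three are at distance at least $L$ from each other. So each component of $H$ is a path or a subdivision of the claw.

**Case 1:** $r\ge4$. Then $H$ is also contained in the line graph of a necklace and in some $\Gamma_{4,m}$. So it is claw-free and $2P_2$-free. Hence it has at most one component with an edge, and that component is a path on at most four vertices. We are in case (i), a contradiction.

**Case 2:** $r=3$. Then $H$ is also contained in some $F_m$ and in some $\Gamma_{3,m}$. So it is $(P_2+P_3,\,2P_2+P_1)$-free.

Suppose that two edges of $H$ induce $2P_2$. As $H$ is a forest, any other vertex has at most one neighbour on each of these edges. The two excluded graphs force it to have exactly one on each. Two such vertices would create a cycle. So $H$ is $2P_2$ or $P_5$, and we are in case (i), a contradiction.

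Hence $H$ is $2P_2$-free, and it has at most one component with an edge. Every subdivision of the claw other than the claw and the fork contains $P_5$, and hence $2P_2$. So that component, if present, is a path on at most four vertices, a claw or a fork. We are in case (i) or (ii), a contradiction. ∎

**Corollary 1.** *There are finitely many facet-inducing $(H,H')$-free graphs if and only if, up to exchanging $H$ and $H'$, we have $H'=K_r$ for some $r$ and one of the following holds:*

*(a) $r\le2$;*

*(b) $H$ is an induced subgraph of some $P_4+sP_1$;*

*(c) $r=3$ and $H$ is an induced subgraph of $P_5$.*

**Proof.** All cliques are facet-inducing, so finiteness requires one of the two graphs to be some $K_r$. If $r\le2$, only $K_1$ can occur. For $r\ge3$ apply Theorem 5, noting that a finite list gives polynomially many facets. ∎

## 7 A note on ($P_6$,triangle)-free graphs and on fractional colouring

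Lemma 4 of [11] states that no ferry is facet-inducing. Its proof treats the case where $x_0$ and $y_0$ are absent, and leaves the other case as similar. Lemma 7 shows that the statement fails when both are present.

The graphs $F_m$ are ($P_6$,triangle)-free. They are also prime. Indeed, a homogeneous set in a connected triangle-free graph is stable, so its vertices have equal neighbourhoods, which cannot happen in a facet-inducing graph. Hence the finite list in Theorem 7 of [11] misses $F_m$ for all large $m$. By Corollary 1, finiteness for $(P_t,K_3)$-free graphs holds exactly when $t\le5$. So the classification for facets differs from the one for 3-colouring in [3], where $P_6$ and $2P_3$ give finite lists.

Finally, Theorem 4 yields a fractional counterpart of Rzążewski's theorem [13]. Let $\chi_f$ denote the fractional chromatic number. Call $G$ *$q$-minimal* if $\chi_f(G)>q$ and $\chi_f(G')\le q$ for every proper induced subgraph $G'$.

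**Corollary 2.** *For every real $q\ge1$ and every $n$, there are finitely many $q$-minimal $(P_n,S_n,B_n)$-free graphs. In particular, for every $s$ there are finitely many $q$-minimal $(P_4+sP_1)$-free graphs.*

**Proof.** We have $\chi_f(G)\le q$ exactly when $(1/q,\dots,1/q)\in\mathrm{STAB}(G)$. If $G$ is $q$-minimal, this point violates a facet-defining inequality, say with support $W$. Then $\chi_f(G[W])>q$, so $W=V$ and $G$ is facet-inducing. Minimality also gives $\omega(V)\le q+1$. Now apply Theorem 4. The last assertion follows because $P_n$, $S_n$ and $B_n$ all contain $P_4+sP_1$ when $n=2s+4$. ∎
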